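# Approximate Learning and the General Dimension: A Proof by Counting Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbler and Lindner proved that the general dimension determines the query complexity of approximate learning up to a logarithmic factor. Their theorem assumes that the learner can test a hypothesis, and it loses a factor of at least two in the error. We give a one-paragraph proof of the upper bound, by counting the pairs of concepts that are still too far apart. The proof needs no hypothesis test and loses nothing in the error. We also prove their upper bound for learning DNF formulas from statistical queries by a union bound over terms, without boosting or Fourier analysis.

## 1 Introduction

The number of queries needed to learn a concept class is often governed by a combinatorial parameter of the class. For exact learning under an arbitrary query protocol, the general dimension of Balcázar, Castro and Guijarro [1] is such a parameter.

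In [11] (see also the journal paper [2]), Köbler and Lindner carry this dimension over to approximate learning. Their main result, Theorem 1 of [11], compares the learning complexity LC and the general dimension Gdim of a class $C$ under a protocol $P$:

$$\mathrm{Gdim}_\varrho(C,P,2(\varepsilon+\tau))\le \mathrm{LC}_\varrho(C,P,2(\varepsilon+\tau))\le 2k\,\mathrm{Gdim}_\varrho(C,P,\varepsilon-\tau)\,\lceil\ln\|C\|\rceil. \tag{1}$$

It assumes that $k$ queries of $P$ suffice to test, with tolerance $\tau$, whether a hypothesis is within distance $\varepsilon$ of the target. Their learner measures progress by the number of remaining concepts. This number need not fall quickly when most of these concepts lie in one small ball, so the learner has a second mode in which it tests the center of that ball.

Here we measure progress by the number of remaining *pairs* of concepts at distance more than $\varepsilon$. This number vanishes exactly when learning is finished, and a single greedy rule reduces it geometrically. We therefore need no ball counts, no second mode, no simulation between protocols and no triangle inequality. For every protocol we obtain

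$$\mathrm{Gdim}_\varrho(C,P,\varepsilon)\le \mathrm{LC}_\varrho(C,P,\varepsilon)\le 2\,\mathrm{Gdim}_\varrho(C,P,\varepsilon)\,\lceil\ln\|C\|\rceil,$$

which implies (1).

Both ingredients are known. The adversary argument and the greedy choice of a query come from the exact case [1], and are also used in [9, 11]. Cutting pairs of distant hypotheses is an idea of Dasgupta [5], developed further by Golovin, Krause and Ray [7]. The closest work is that of Guillory and Bilmes [8], who analyze the greedy rule for an average of truncated submodular objectives, one for each possible target. Our rule is an instance of theirs. Their own application to approximate learning weights concepts by their agreement on a finite data set, which brings the size of that set into the logarithm. Our contribution is the observation that the plain number of pairs gives a direct proof of (1), with its constant and for any pseudo-metric, without that framework.

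We then turn to DNF formulas with $s$ terms under the uniform distribution. The upper bound in [11] combines Fourier analysis with boosting. Kalai, Samorodnitsky and Teng [10] and Feldman [6] later avoided boosting; by [6], it suffices to know the low-degree Fourier coefficients to an accuracy of order $\varepsilon/s$. We reach the same tolerance by querying the short terms themselves, in the spirit of Verbeurgt [12].

## 2 Query Protocols and Approximate Learning

We work in the model of [11]. Let $B_n$ be the set of boolean functions on $\{0,1\}^n$, let $C\subseteq B_n$ be non-empty, and let $\varrho$ be a pseudo-metric on $B_n$. We write $\|X\|$ for the cardinality of $X$ and $\log$ for the binary logarithm.

A *protocol* $P\subseteq Q\times 2^{B_n}$ specifies for each query $q\in Q$ a set $P_q=\{\Lambda\mid\langle q,\Lambda\rangle\in P\}$ of possible *answers*. Protocols are always *complete*: for each $q$, the sets in $P_q$ cover $B_n$. A teacher with target $f\in C$ may reply to $q$ with any $\Lambda\in P_q$ that contains $f$. The *version space* is the intersection of $C$ with all answers received so far.

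The *learning complexity* $\mathrm{LC}_\varrho(C,P,\varepsilon)$ is the least $m$ for which some deterministic learner has the following guarantee: for every target $f\in C$ and every teacher, after at most $m$ queries each $g$ in the version space satisfies $\varrho(f,g)\le\varepsilon$. It is $\infty$ if there is no such $m$. Clearly it is non-increasing in $\varepsilon$.

Two protocols will be used in Section 4. In both, a query names a real quantity $v(f)$ that depends on the target, and its answers are the sets $\{f\in B_n\mid |v(f)-\sigma|\le\tau\}$ for $\sigma\ge0$.

- In the *statistical query* protocol $\mathrm{STAT}_D(\tau)$, a query is a function $\chi\in B_{n+1}$, and $v(f)=\Pr_{x\sim D}[\chi(x,f(x))=1]$.
- In the *distance* protocol $\mathrm{DIST}_\varrho(\tau)$, a query is a function $h\in B_n$, and $v(f)=\varrho(f,h)$.

## 3 General Dimension and Far Pairs

An *answering scheme* is a subset of $P$ that provides at least one answer to each query. Its answers need not be consistent with any target.

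**Definition 1 ([11]).** The *general dimension* $\mathrm{Gdim}_\varrho(C,P,\varepsilon)$ is the least $d\ge0$ such that every answering scheme provides a set $S$ of at most $d$ answers for which $C\cap\bigcap S$ has diameter at most $\varepsilon$. It is $\infty$ if there is no such $d$.

Fix $\varepsilon\ge0$. Call a pair $(f,g)\in C\times C$ *far* if $\varrho(f,g)>\varepsilon$. An answer *cuts* the pair if it omits $f$ or $g$. The condition on $S$ in Definition 1 then says that *every far pair is cut by some answer in $S$*.

**Lemma 1.** $\mathrm{Gdim}_\varrho(C,P,\varepsilon)\le\mathrm{LC}_\varrho(C,P,\varepsilon)$.

*Proof.* Take a learner that succeeds within $m$ queries, and any answering scheme. Answer the learner from the scheme until it stops, has asked $m$ queries, or has an empty version space. Let $V$ be the resulting version space. For each $f\in V$, all the answers were legal for the target $f$, so $\varrho(f,g)\le\varepsilon$ for all $g\in V$. Thus at most $m$ answers of the scheme leave diameter at most $\varepsilon$. □

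**Lemma 2.** *If $\mathrm{Gdim}_\varrho(C,P,\varepsilon)=d<\infty$, then $\mathrm{LC}_\varrho(C,P,\varepsilon)\le\lceil 2d\ln\|C\|\rceil$.*

*Proof.* Let $E$ be the set of far pairs inside the current version space. If $E$ is empty, as it is from the start when $d=0$, the learner is done, because the version space contains the target. Otherwise, choose for each query $q$ an answer $\Lambda_q\in P_q$ that cuts the fewest pairs of $E$. These choices form an answering scheme, so at most $d$ of them together cut all of $E$. Hence some $\Lambda_q$ cuts at least $\|E\|/d$ pairs of $E$. The learner asks this $q$. By the choice of $\Lambda_q$, the teacher's answer cuts at least as many pairs, so $\|E\|$ is multiplied by at most $1-1/d\le e^{-1/d}$. Initially $\|E\|<\|C\|^2$, so $E$ is empty after at most $\lceil 2d\ln\|C\|\rceil$ queries. □

The two lemmas prove the main theorem.

**Theorem 1.** *For every protocol $P$ and every $\varepsilon\ge0$,*

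$$\mathrm{Gdim}_\varrho(C,P,\varepsilon)\le \mathrm{LC}_\varrho(C,P,\varepsilon)\le 2\,\mathrm{Gdim}_\varrho(C,P,\varepsilon)\,\lceil\ln\|C\|\rceil .$$

**Corollary 1.** *The inequalities (1) hold for every protocol $P$, all $\varepsilon,\tau\ge0$ and all $k\ge1$.*

*Proof.* The left inequality is Theorem 1 at error $2(\varepsilon+\tau)$. If $\tau\le\varepsilon$, the right one follows from Theorem 1 at error $\varepsilon-\tau$, since

$$\mathrm{LC}_\varrho(C,P,2(\varepsilon+\tau))\le\mathrm{LC}_\varrho(C,P,\varepsilon-\tau).$$

If $\tau>\varepsilon$, it is vacuous: a scheme whose answers all contain a fixed $f\in C$ shows that $\mathrm{Gdim}_\varrho(C,P,\varepsilon-\tau)=\infty$. □

This is Theorem 1 of [11] without its assumption on $P$. Taking $k=1$ and $P=\mathrm{STAT}_D(\tau)$ or $P=\mathrm{DIST}_\varrho(\tau)$ gives the characterization for statistical and distance queries in Corollary 1 of [11].

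## 4 The Query Complexity of DNF Formulas

In this section, probabilities and expectations refer to the uniform distribution $U$ on $\{0,1\}^n$. We take $\varrho(f,g)=\Pr[f\ne g]$, and $P$ is either $\mathrm{STAT}_U(\tau)$ or $\mathrm{DIST}_\varrho(\tau)$. A *term* is a conjunction of literals on distinct variables, and $DNF_{s,n}$ is the class of disjunctions of at most $s$ terms.

The lower bound is the orthogonality argument of Blum et al. [3], also used in [4, 11]. We include it for completeness.

**Lemma 3.** *Let $0\le\varepsilon<1/2$ and $\tau>0$. If $C$ contains $m$ parity functions $x\mapsto\bigoplus_{i\in A}x_i$, then $\mathrm{Gdim}_\varrho(C,P,\varepsilon)\ge4\tau^2(m-1)$.*

*Proof.* A distance query $h$ has the same answers as the statistical query $\chi(x,y)=h(x)\oplus y$, so we may regard every query as statistical. Write $\chi(x,y)=a(x)+b(x)(-1)^y$, where $a\ge0$ and $|b|\le1/2$, and let the scheme answer with $\sigma=\mathrm E[a]$. This answer omits a parity $p$ only if $|\mathrm E[b\,(-1)^p]|>\tau$. The functions $(-1)^p$ are orthonormal, so by Bessel's inequality

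$$\sum_p \mathrm E[b\,(-1)^p]^2\le \mathrm E[b^2]\le 1/4 .$$

Each answer therefore omits at most $1/(4\tau^2)$ parities. Distinct parities are at distance $1/2$, so a set of answers that cuts all far pairs must omit at least $m-1$ of them. □

For the upper bound, the learner estimates how often each short term is true while the target is false.

**Theorem 2.** *Let $s\ge1$, $0<\varepsilon\le1$ and $0\le\tau\le\varepsilon/(4s)$, and put $w=\lfloor\log(2s/\varepsilon)\rfloor$. Then*

$$\mathrm{LC}_\varrho(DNF_{s,n},P,\varepsilon)\le(2n+1)^w+1 .$$

*Proof.* Call a term *short* if it has at most $w$ literals. There are at most $(2n+1)^w$ short terms. With statistical queries, the learner asks $\chi(x,y)=t(x)\wedge\neg y$ for each short term $t$. With distance queries, it asks each short term and the constant function $0$; here we use the identity

$$2\Pr[t\wedge\neg f]=\Pr[t]+\varrho(f,t)-\varrho(f,0).$$

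On two functions in the same answer, the queried quantity differs by at most $2\tau$. So under either protocol, all $f,g$ in the final version space satisfy

$$\Pr[t\wedge\neg f]\le\Pr[t\wedge\neg g]+2\tau\qquad\text{for every short term }t. \tag{2}$$

Write $g$ as a disjunction of at most $s$ terms, and let $t$ be one of them. If $t$ is short, then $\Pr[t\wedge\neg g]=0$ and (2) gives $\Pr[t\wedge\neg f]\le2\tau\le\varepsilon/(2s)$. Otherwise $\Pr[t\wedge\neg f]\le\Pr[t]\le2^{-w-1}\le\varepsilon/(2s)$. Summing over the terms gives $\Pr[g\wedge\neg f]\le\varepsilon/2$. By symmetry $\Pr[f\wedge\neg g]\le\varepsilon/2$, and so $\varrho(f,g)\le\varepsilon$. □

Thus $n^{O(\log(s/\varepsilon))}$ non-adaptive queries of tolerance $\varepsilon/(4s)$ suffice. This contains Theorem 2 of [11], which gives $n^{O(\log(s/\varepsilon^2))}$ queries at a tolerance of order $\varepsilon^2/s$.

**Corollary 2.** *Fix $0<\varepsilon<1/2$ and $0<\delta<1$. For sufficiently large $n$, for $2\le s\le2^{n^{1-\delta}}$ and for $\tau=\varepsilon/(4s)$,*

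$$\mathrm{LC}_\varrho(DNF_{s,n},P,\varepsilon)=n^{\Theta(\log s)} .$$

*Proof.* The upper bound is Theorem 2. For the lower bound let $\ell=\lfloor\log s\rfloor+1$, so that $s<2^\ell$ and $\ell\le2n^{1-\delta}<n$. A parity of $\ell$ variables is a disjunction of $2^{\ell-1}\le s$ terms. Lemmas 1 and 3 give

$$\mathrm{LC}_\varrho(DNF_{s,n},P,\varepsilon)\ge\frac{\varepsilon^2}{4s^2}\left(\binom n\ell-1\right)\ge\frac{\varepsilon^2}{8}\left(\frac n{4\ell}\right)^{\ell}\ge\frac{\varepsilon^2}{8}\left(\frac{n^\delta}{8}\right)^{\ell}=n^{\Omega(\log s)}. \qquad\square$$

Corollary 2 of [11] is stated without a range for $s$, but its lower bound needs one. For $s=4^n$ we have $DNF_{s,n}=DNF_{2^n,n}=B_n$, and any tolerance $O(1/s)$ is eventually below $\varepsilon/(4\cdot2^n)$. Since there are only $3^n$ terms, the learner of Theorem 2 then succeeds with at most $3^n+1=n^{o(\log s)}$ queries.
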